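# Strong universal consistency of untruncated least squares on partitions: the i.i.d. and the independent case

Claude

*Autonomous unpublished manuscript*

### Abstract

Least-squares regression over the step functions of a partition of $\mathbb R^d$ (the partitioning estimate, or regressogram) is weakly universally consistent when, locally, the cells shrink and their number is $o(n)$. Among the deterministic sequences of partitions with these two properties, we determine exactly those for which the estimate, without truncation or any other modification, converges almost surely for every square-integrable response.

For i.i.d. samples, the criterion is that a star number attached to the cells be bounded outside a finite set of points. Partitions of the line into intervals, and nested partitions in any dimension, satisfy it. The cubic partitions of side $n^{-\gamma}$, $0<\gamma<1/d$, violate it for every $d\ge2$. For them we construct a continuous design density and a noiseless square-integrable response whose $L^2$-error has an infinite upper limit almost surely.

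For independent, non-identically distributed samples satisfying tightness, domination and approximability conditions, the exact criterion is a different one, of eluder type. It fails for the cubic partitions of side $n^{-\gamma}$ already when $d=1$.

Finally, for all the partitions considered, strong consistency is restored by a finite moment of order $Y^2\log|Y|$, or by truncating the estimate at any level $B_n\to\infty$ with $B_n^2\log n/n\to0$. Both conditions are sharp. The results are proved in $L^p$ for every $1\le p<\infty$.

KEYWORDS: partitioning estimate, least squares, strong universal consistency, truncation, star number, eluder dimension, non-identically distributed samples

MSC2020: 62G08, 62G20, 60F15, 68Q32

## 1 Introduction

This section states the question, illustrates the obstruction that decides it, reviews earlier work and fixes notation.

### 1.1 Description of the problem

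Let $(X_k,Y_k)_{k\ge1}$ be independent random variables in $\mathbb R^d\times\mathbb R$, with regression functions $\Phi_k(x)=\mathbb E[Y_k\mid X_k=x]$. For each $n$, let $\mathcal P_n$ be a finite or countable Borel partition of $\mathbb R^d$, and let $A_n(x)$ be its cell containing $x$. The empirical quadratic risk is minimized, over the functions constant on the cells, by

$$\widehat\Phi_n(x)=\frac{\sum_{k\le n}Y_k\mathbf 1_{A_n(x)}(X_k)}{\sum_{k\le n}\mathbf 1_{A_n(x)}(X_k)},\qquad \frac00:=0. \tag{1.1}$$

Following Barrera and Gobet [BG19], we measure the error of a function $f$ by

$$\mathcal E_n(f)=\frac1n\sum_{k=1}^n\int|f(x)-\Phi_k(x)|^p\,\mathbb P_{X_k}(\mathrm dx). \tag{1.2}$$

Their exponent is $p=2$, and we allow any $p\in[1,\infty)$. For i.i.d. data, (1.2) is the usual integrated error.

The classical conditions on the partitions are that, for every bounded set $S$,

$$\sup_{A\in\mathcal P_n,\ A\cap S\ne\emptyset}\operatorname{diam}A\to0,\qquad \frac{\#\{A\in\mathcal P_n:A\cap S\neq\emptyset\}}{n}\to0. \tag{1.3}$$

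For $p=2$ they imply $\mathbb E\,\mathcal E_n(\widehat\Phi_n)\to0$ for every i.i.d. sample with $\mathbb EY_1^2<\infty$ [GKKW02, Theorem 4.2]. The estimate is called *strongly universally consistent* if $\mathcal E_n(\widehat\Phi_n)\to0$ almost surely for every i.i.d. sample with $\mathbb E|Y_1|^p<\infty$.

The strong consistency theorem [BG19, Theorem 3.14] covers very general least-squares schemes. It requires i.i.d. data, nested families of functions, and a truncation of both the responses and the estimate. Some truncation is needed in general, since the untruncated piecewise linear estimate can have infinite risk [BG19, Section 3.3.1]. That obstruction disappears for step functions, which suggests two questions.

- Is (1.1) strongly universally consistent as it stands?
- Does the answer carry over to independent samples through the average measures, as the deviation bounds of [BG19] do?

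### 1.2 An example motivating the criteria

The following description is informal. It is made rigorous in Sections 3.4 and 3.6.

Take $d=2$ and the grid of side $h_n=n^{-1/4}$. For $N\le n\le2N$, all the squares $[h_n,2h_n)\times[0,h_n)$ contain the point $x=(h_N,0)$. As $n$ grows, the left side of the square moves left and its top side moves down. Each square therefore owns a small region, at its upper left corner, which no other square meets.

Give $x$ a mass of order $1/N$ and a response $y$. Give $\sqrt N$ of the corners a mass $K/N$ each, with $K=\frac18\log N$, and response $0$. Typically one of these corners is still unvisited at time $2N$. When its square is in use, the estimate equals $y$ on the whole square.

The error at that moment is at least $Ky^2/N$, whereas $x$ contributes only about $y^2/N$ to $\mathbb EY^2$. Repeating the construction along a sparse sequence of values of $N$ destroys almost sure convergence. We shall see that, for i.i.d. data, such configurations are the only obstruction.

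### 1.3 Background results in the literature

Universal consistency goes back to Stone [Sto77], who treated convergence in mean. Devroye, Györfi, Krzyżak and Lugosi [DGKL94] obtained its almost sure version for nearest neighbours.

For the partitioning estimate, Devroye and Györfi [DG85] proved almost sure convergence for bounded responses. For unbounded responses, Györfi [Gyo91] proved it after setting the estimate to zero on the cells with fewer than about $\log n$ observations, with an additional factor $\log n$ in the second condition of (1.3). Györfi, Kohler and Walk [GKW98] treated semi-recursive versions.

Walk [Wal02] handled local averages whose smoothing parameter changes only along a geometric sequence of times, and later certain smooth kernels [Wal05]. His method combines Etemadi's truncation [Ete81] with an Efron–Stein variance bound, and we borrow this combination. See [GKKW02, Chapters 23 and 24] for an account. These works leave open the case of the unmodified estimate (1.1) under (1.3), even for cubic partitions of side $n^{-\gamma}$, and we know of no published solution.

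Two negative results concern other phenomena. Olshen [Ols07] relates the failure of pointwise convergence of tree estimates to the differentiation of integrals. Györfi, Pestov, Walk and Weiss [GPWW26] show that unbounded responses can destroy the consistency in mean of nearest neighbours in some metric spaces. In our i.i.d. examples with $p=2$, the integrated error does converge in mean.

Our two criteria are localized forms of the *star number* of Hanneke and Yang [HY15] and of the *eluder dimension* of Russo and Van Roy [RV13]; see [LKFS22] for the relation between these notions. It is known that a finite star number, or a bounded Alexander capacity function, removes logarithms from relative deviation bounds [GK06, Han16]. The first step in the proof of Theorem 2.1 uses this idea, together with symmetrization for non-identically distributed variables as in [BG19].

**Our contribution.** For deterministic partitions satisfying (1.3), we prove the following.

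1. *An exact criterion in the i.i.d. case* (Theorem 3.2). It gives a positive answer for intervals and for nested partitions, and a negative one for the usual cubic partitions in dimension $d\ge2$.

2. *An exact criterion in the independent case* (Theorem 3.3), for samples satisfying hypothesis H1 below. It is strictly stronger than the first criterion, even if the laws of the observations are required to converge in total variation. Strong consistency of the untruncated estimate thus does not transfer through the average measures.

3. *Sharp remedies* (Theorem 3.5). We find the moment condition and the truncation levels that work for all partitions, and we show that Györfi's threshold cannot be replaced by $o(\log n)$. For step functions, the truncation result removes from [BG19, Theorem 3.14] the nestedness, the truncation of the responses, and the factor $V_{\mathcal F_n}$ in the condition $V_{\mathcal F_n}B_n^2\log n/n\to0$.

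### 1.4 Notation and organisation of the paper

i) We write $\mu_n=\frac1n\sum_{k\le n}\mathbb P_{X_k}$. The observed and expected numbers of design points in a set $A$ are
$$M_n(A)=\sum_{k\le n}\mathbf 1_A(X_k),\qquad \Lambda_n(A)=n\mu_n(A).$$

ii) For a sequence $R=(R_k)_k$, $\Pi_nR$ is the function (1.1) with $R_k$ in place of $Y_k$. The norm of $L^p(\mu_n)$ is $\|\cdot\|_n$. The truncation operator is $T_By=\max(-B,\min(y,B))$. A maximum over the empty set is $0$.

iii) Nonnegative variables $(\xi_k)_k$ are *dominated* by $\xi^*$ if $\frac1n\sum_{k\le n}\mathbb P(\xi_k>t)\le\mathbb P(\xi^*>t)$ for all $n$ and $t$. Then $\frac1n\sum_{k\le n}\mathbb Ef(\xi_k)\le\mathbb Ef(\xi^*)$ for every continuous nondecreasing $f\ge0$.

iv) We use Sauer's lemma and the inequalities of Hoeffding, McDiarmid and Efron–Stein; see [BLM13, GKKW02]. The last one is used in the following form. If $S$ is a square-integrable function of independent variables and $S^j$ is a function of all of them but the $j$-th, then $\operatorname{Var}S\le\sum_j\mathbb E(S-S^j)^2$.

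**Organisation of the paper.** Section 2 contains two nonasymptotic inequalities for independent samples. Section 3 states the consistency theorems, derives their positive parts from these inequalities, and constructs the counterexamples.

## 2 Concentration inequalities for underpopulated sets

In the error of (1.1), an observation in a cell $A$ carries the weight $\Lambda_n(A)/M_n(A)$. This section bounds the total contribution of the sets on which that ratio is large.

### 2.1 Nonasymptotic deviations (Theorems 2.1 and 2.2)

A finite family of sets is *irredundant* if each member has a point that belongs to no other member. For an integer $s\ge1$, a family $\mathcal C$ has *property* $(\star_s)$ if every irredundant subfamily with a common point has at most $s$ members.

**Theorem 2.1.** *Let $(Z_k,\xi_k)_{k\le m}$ be independent pairs, where $Z_k$ takes values in a measurable space $E$ and $\xi_k\ge0$ is square-integrable. Put $\Lambda=\sum_k\mathbb P_{Z_k}$. Let $\mathcal C$ be a countable family of measurable sets with property $(\star_s)$, such that each point lies in finitely many of them. Let $G\subset E$ be measurable, with $\Lambda(C\cap G)\ge\Lambda(C)/2$ for all $C\in\mathcal C$.*

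*Call $C$ sparse if $\#\{k:Z_k\in C\cap G\}<\Lambda(C)/4$, and set*
$$W_k=\max\{\Lambda(C):\ C\in\mathcal C\text{ is sparse and }Z_k\in C\}.$$
*There is a constant $c_s$, depending only on $s$, such that for all $t>0$*
$$\mathbb P\Big(\sum_k\xi_k(1+W_k)>c_s\sum_k\mathbb E\xi_k+t\Big)\le\frac{c_s^2}{t^2}\sum_k\mathbb E\xi_k^2. \tag{2.1}$$

The constant does not depend on $m$ or on the size of $\mathcal C$, and $\xi_k$ may depend arbitrarily on $Z_k$. For a single partition and bounded weights there is an exponential bound.

**Theorem 2.2.** *Let $(X_k,\xi_k)_{k\le n}$ be independent pairs with $0\le\xi_k\le b$, where $b>0$. Let $\mathcal P$ be a finite or countable Borel partition, and put*
$$F=\sum_{A\in\mathcal P}\Lambda_n(A)\,\mathbf 1_{\{M_n(A)<\Lambda_n(A)/4\}}\max_{k\le n:\,X_k\in A}\xi_k .$$
*Then for all $t>0$*
$$\mathbb P\Big(F>3\sum_k\mathbb E\xi_k+4bt\Big)\le e^{-t}. \tag{2.2}$$

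### 2.2 Proof of Theorem 2.1

Property $(\star_s)$ has two consequences for a subfamily of $\mathcal C$ with a common point. First, its union is the union of at most $s$ members, as one sees by deleting redundant members one at a time. Second, its VC dimension is at most $s$, because sets cutting out the singletons of a shattered set form an irredundant family.

Fix $r\in\{2,4,8,\dots\}$ and let $\mathcal C_r=\{C\in\mathcal C:r/2<\Lambda(C)\le r\}$. Write $z\sim z'$ if some member of $\mathcal C_r$ contains both points. This relation is symmetric, and the first consequence gives
$$\Lambda(\{z':z'\sim z\})\le sr\qquad\text{for all }z. \tag{2.3}$$

▷ *Symmetrization at one point.* For $J\subset\{1,\dots,m\}$, put $M^J(C)=\#\{k\notin J:Z_k\in C\cap G\}$. We claim that for all $z\in E$ and $|J|\le3$,
$$\mathbb P\big(\exists C\in\mathcal C_r:\ z\in C,\ M^J(C)<\Lambda(C)/4\big)\le\pi_r:=2(3sr)^se^{-r/300}. \tag{2.4}$$
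If $r\le256$, then $\pi_r\ge1$. Assume therefore that $r\ge512$.

Write $M=M^J$, and let $M'$ be the same count for an independent copy $(Z'_k)$ of $(Z_k)$. For $C\in\mathcal C_r$, put $\lambda=\Lambda(C)>256$. The variable $M'(C)$ has mean at least $\lambda/2-3$ and variance at most $\lambda$, so
$$\mathbb P\big(M'(C)<3\lambda/8\big)\le\frac{\lambda}{(\lambda/8-3)^2}\le\frac12.$$
Apply this, conditionally on $(Z_k)$, to the first set realizing the event in (2.4). The probability in (2.4) is then at most twice the probability that some $C\in\mathcal C_r$ containing $z$ satisfies
$$M'(C)-M(C)\ge\frac{M'(C)+M(C)}5,\qquad M'(C)+M(C)\ge\frac{3r}{16}. \tag{2.5}$$

Exchange $Z_k$ and $Z'_k$ independently with probability $1/2$. This changes neither the joint law nor the sums $M+M'$. Given the two samples, Hoeffding's inequality bounds the probability of (2.5), for one set $C$, by $e^{-3r/800}\le e^{-r/300}$.

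Let $L$ count the points of the two samples that are related to $z$. By Sauer's lemma, the sets under consideration have at most $(L+1)^s$ traces on the samples. The variable $L$ is a sum of independent indicators, and $\mathbb EL\le2sr$ by (2.3). Such a sum satisfies $\mathbb E[Lf(L)]\le\mathbb EL\;\mathbb Ef(L+1)$ for nondecreasing $f\ge0$. Hence, for integers $a,q\ge1$,
$$\mathbb E(L+a)^q\le(\mathbb EL+a)\,\mathbb E(L+a+1)^{q-1}.$$
Iterating gives $\mathbb E(L+1)^s\le(2sr+s)^s\le(3sr)^s$, which proves (2.4).

▷ *The mean at one scale.* Let $I_k^J$ be the indicator that $Z_k$ lies in some $C\in\mathcal C_r$ with $M^J(C)<\Lambda(C)/4$. It increases with $J$. By (2.4) and independence,
$$\mathbb E\big[I_k^J\mid(Z_i,\xi_i)_{i\in J}\big]\le\pi_r\qquad\text{if }k\in J\text{ and }|J|\le3. \tag{2.6}$$
Put $I_k=I_k^\emptyset$ and $S_r=\sum_k\xi_kI_k$. Taking $J=\{k\}$ yields
$$\mathbb ES_r\le\pi_r\sum_k\mathbb E\xi_k. \tag{2.7}$$

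▷ *The variance at one scale.* The variable $S_r^j=\sum_{k\ne j}\xi_kI_k^{\{j\}}$ does not depend on the $j$-th pair. For $k\ne j$, let $D_{kj}=I_k^{\{j\}}-I_k$. Deleting the $j$-th point affects only the sets that contain it, so
$$0\le D_{kj}\le\mathbf 1_{\{Z_k\sim Z_j\}}I_k^{\{j\}}.$$
Now $S_r-S_r^j=\xi_jI_j-\sum_{k\ne j}\xi_kD_{kj}$ is a difference of two nonnegative terms. By the Cauchy–Schwarz inequality,
$$(S_r-S_r^j)^2\le\xi_j^2I_j+\sum_{k\ne j}\sum_{l\ne j}\xi_k^2D_{kj}D_{lj}.$$

Sum over $j$ and take expectations. The first terms contribute at most $\pi_r\sum_k\mathbb E\xi_k^2$. By (2.6) with $J=\{j,k\}$ and by (2.3), the terms with $l=k$ contribute at most $sr\pi_r\sum_k\mathbb E\xi_k^2$. For $l\neq k$ we have
$$D_{kj}D_{lj}\le\mathbf 1_{\{Z_k\sim Z_j\}}\mathbf 1_{\{Z_j\sim Z_l\}}I_k^{\{j,k,l\}}.$$
Apply (2.6), then (2.3) to the sum over $l$, and then (2.3) to the sum over $j$. These terms contribute at most $(sr)^2\pi_r\sum_k\mathbb E\xi_k^2$. The Efron–Stein inequality gives
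$$\operatorname{Var}S_r\le3(sr)^2\pi_r\sum_k\mathbb E\xi_k^2. \tag{2.8}$$

▷ *Summation over the scales.* By the definition of $W_k$,
$$\sum_k\xi_k(1+W_k)\le V:=2\sum_k\xi_k+\sum_rrS_r .$$
Set $c_s=2+\sum_r\big(r\pi_r+2sr^2\sqrt{\pi_r}\big)<\infty$. Then (2.7) gives $\mathbb EV\le c_s\sum_k\mathbb E\xi_k$. Minkowski's inequality and (2.8) give $\operatorname{Var}V\le c_s^2\sum_k\mathbb E\xi_k^2$. Chebyshev's inequality now proves (2.1). □

### 2.3 Proof of Theorem 2.2

Put $\theta=1/(4b)$, $\Sigma_A=\sum_k\xi_k\mathbf 1_A(X_k)$ and $\nu_A=\mathbb E\Sigma_A$. Let $F_A$ be the term of $F$ indexed by $A$. We have $\theta F_A\le\Lambda_n(A)/4$, and the indicator in $F_A$ is at most $e^{\Lambda_n(A)/4-M_n(A)}$. Since $e^u\le1+ue^u$,
$$e^{\theta F}\le\prod_A\Big(1+\theta\Lambda_n(A)e^{\Lambda_n(A)/2}\,e^{-M_n(A)}\Sigma_A\Big). \tag{2.9}$$

Let $A_1,\dots,A_q$ be distinct cells with union $U$, and let $c=1-e^{-1}$. The cells are disjoint, so only distinct indices contribute when $\prod_i\Sigma_{A_i}$ is expanded. By independence,
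$$
\begin{aligned}
\mathbb E\Big[e^{-M_n(U)}\prod_{i}\Sigma_{A_i}\Big]
&=e^{-q}\sum_{k_1,\dots,k_q\text{ distinct}}\ \prod_i\mathbb E[\xi_{k_i}\mathbf 1_{A_i}(X_{k_i})]\prod_{k\notin\{k_1,\dots,k_q\}}\big(1-c\,\mathbb P(X_k\in U)\big)\\
&\le e^{-q}e^{-c(\Lambda_n(U)-q)}\prod_i\nu_{A_i}\ \le\ \prod_ie^{-c\Lambda_n(A_i)}\nu_{A_i}.
\end{aligned}
$$
Expand the product in (2.9) and apply this bound to each term. Since $\lambda e^{-(c-1/2)\lambda}\le3$ for $\lambda\ge0$,
$$\mathbb Ee^{\theta F}\le\prod_A(1+3\theta\nu_A)\le\exp\Big(3\theta\sum_k\mathbb E\xi_k\Big).$$
Markov's inequality gives (2.2). □

## 3 Applications to least-squares regression on partitions

### 3.1 The setting and the working hypotheses

The following setting is assumed throughout this section.

**S1.** *The exponent $p\in[1,\infty)$ is fixed, and $(\mathcal P_n)_n$ is a deterministic sequence of finite or countable Borel partitions of $\mathbb R^d$ satisfying (1.3).*

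In the independent case we consider the following samples.

**H1** (Regular samples). *The pairs $(X_k,Y_k)$ are independent, and:*

*(a) the sequence $(\mu_n)_n$ is tight;*

*(b) $(|Y_k|)_k$ is dominated by a variable $Y^*\in L^p$;*

*(c) for every $\varepsilon>0$ there is a bounded continuous function $g$ with $\limsup_n\mathcal E_n(g)\le\varepsilon^p$.*

**Remark 3.1.** Every i.i.d. sample with $\mathbb E|Y_1|^p<\infty$ is regular. So is every independent sample satisfying (b) whose laws $P_k$ converge in total variation to a law $P$.

Indeed, (a) is clear in that case. For (c), let $\Phi_k^L$ and $\Phi^L$ be the regression functions of $T_Ly$ under $P_k$ and $P$, chosen bounded by $L$. Then
$$\mathbb E|\Phi_k^L-\Phi^L|(X_k)=\sup_{|u|\le1}\int u(x)\big(T_Ly-\Phi^L(x)\big)\,\mathrm d(P_k-P)\to0.$$
It remains to approximate $\Phi^L$ in $L^p(P)$ by a bounded continuous function, and to control $\Phi_k-\Phi_k^L$ for large $L$ by (b).

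We now define the two combinatorial quantities. Fix a *centre* $x$. Consider times $N\le n_1<\dots<n_\ell\le2N$, for some integer $N\ge1$, and *tips* $z_t\in A_{n_t}(x)$ for $1\le t\le\ell$. This configuration is

- a *star* if $z_t\notin A_{n_u}(x)$ whenever $u\ne t$;
- a *staircase* if $z_t\notin A_{n_u}(x)$ whenever $u>t$.

Let $\mathfrak s(x)$ and $\mathfrak e(x)$ be the suprema of the sizes $\ell$ of the stars and of the staircases with centre $x$, over all $N$. Then $1\le\mathfrak s(x)\le\mathfrak e(x)\le\infty$. Both depend only on the partitions.

### 3.2 Strong consistency (Theorems 3.2, 3.3 and 3.5)

**Theorem 3.2** (The i.i.d. case). *Under S1, the following are equivalent.*

*(i) $\mathcal E_n(\widehat\Phi_n)\to0$ a.s. for every i.i.d. sample with $\mathbb E|Y_1|^p<\infty$.*

*(ii) There is a finite set $H\subset\mathbb R^d$ such that $\sup_{x\notin H}\mathfrak s(x)<\infty$.*

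*If (ii) fails, there is an i.i.d. sample with $Y_k=\Phi(X_k)$ and $\mathbb E|Y_1|^p<\infty$ for which $\limsup_n\mathcal E_n(\widehat\Phi_n)=\infty$ a.s.*

**Theorem 3.3** (The independent case). *Under S1, the following are equivalent.*

*(i) $\mathcal E_n(\widehat\Phi_n)\to0$ a.s. for every sample satisfying H1.*

*(ii) $\sup_x\mathfrak e(x)<\infty$.*

*If (ii) fails, there is a sample satisfying H1, with laws converging in total variation, for which $\limsup_n\mathcal E_n(\widehat\Phi_n)=\infty$ a.s.*

The *cubic partition* of side $h$ consists of the cubes $h(i+[0,1)^d)$, $i\in\mathbb Z^d$. Cubic partitions satisfy (1.3) when $h_n\to0$ and $nh_n^d\to\infty$.

**Corollary 3.4.** *Assume S1.*

*(a) The estimate is strongly universally consistent if $d=1$ and the cells are intervals, or if $d$ is arbitrary and each $\mathcal P_{n+1}$ refines $\mathcal P_n$.*

*(b) Let the partitions be cubic, with $(h_n)$ nonincreasing and $\sup_nh_n/h_{2n}<\infty$. Consider the condition*
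$$\sup_N\#\{h_n:N\le n\le2N\}<\infty. \tag{3.1}$$
*For $d\ge2$, strong universal consistency is equivalent to (3.1). For every $d\ge1$, strong consistency for all samples satisfying H1 is equivalent to (3.1).*

Thus the sides $h_n=n^{-\gamma}$ and $h_n=1/\lceil n^\gamma\rceil$, with $0<\gamma<1/d$, give a strongly universally consistent estimate if and only if $d=1$. Rounding $n^{-\gamma}$ down to a power of $2$ restores strong consistency in every dimension, for all regular samples.

The next theorem describes what holds without any combinatorial condition.

**Theorem 3.5** (Sharp remedies).

*(a) Under S1 and H1, the following hold almost surely.*

1. *If $\mathbb E[(Y^*)^p\log(2+Y^*)]<\infty$, then $\mathcal E_n(\widehat\Phi_n)\to0$.*
2. *If $B_n\to\infty$ and $B_n^p\log n/n\to0$, then $\mathcal E_n(T_{B_n}\widehat\Phi_n)\to0$.*
3. *In all cases, $\mathcal E_n(\widehat\Phi_n)=o(\log n)$.*

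*(b) Let $d\ge2$, and let the partitions be cubic with $h_n=n^{-\gamma}$, $0<\gamma<1/d$. For each of the following statements there is an i.i.d. sample that satisfies it, in which $X_1$ has a continuous density supported in $[0,1]^d$, $Y_k=\Phi(X_k)$ and $\mathbb E|Y_1|^p<\infty$.*

1. *Given $\psi:[0,\infty)\to[0,\infty)$ with $\psi(y)=o(y^p\log y)$ as $y\to\infty$, we have $\mathbb E\psi(|Y_1|)<\infty$ and $\limsup_n\mathcal E_n(\widehat\Phi_n)=\infty$ a.s.*
2. *Given nondecreasing $B_n>0$ with $\limsup_nB_n^p\log n/n>0$, we have $\limsup_n\mathcal E_n(T_{B_n}\widehat\Phi_n)>0$ a.s.*
3. *Given positive $a_n=o(\log n)$, we have $\limsup_n\mathcal E_n(\widehat\Phi_n)/a_n=\infty$ a.s.*
4. *Given nonnegative $k_n=o(\log n)$, the error of the estimate $\widehat\Phi_n(x)\mathbf 1_{\{M_n(A_n(x))\ge k_n\}}$ has upper limit $\infty$ a.s.*

### 3.3 Proof of the positive statements

We first treat bounded responses, by the argument of [DG85] written for average measures.

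**Lemma 3.6.** *Let $(X_k,Y'_k)$ be independent, with $(\mu_n)$ tight. Assume that $|Y'_k|\le B$ and $\mathbb E[Y'_k\mid X_k]=g(X_k)$, where $g$ is continuous and $|g|\le B$. Then $\|\Pi_nY'-g\|_n\to0$ a.s.*

*Proof.* Put
$$D_n=\sum_{A\in\mathcal P_n}\bigg(B\Big|\frac{M_n(A)}n-\mu_n(A)\Big|+\Big|\frac1n\sum_{k\le n}Y'_k\mathbf 1_A(X_k)-\int_Ag\,\mathrm d\mu_n\Big|\bigg).$$
The value $v_A$ of $\Pi_nY'$ on $A$ satisfies $|v_A|\le B$ and $v_AM_n(A)=\sum_{k\le n}Y'_k\mathbf 1_A(X_k)$. Hence $\sum_A|v_A\mu_n(A)-\int_Ag\,\mathrm d\mu_n|\le D_n$, and
$$\int|\Pi_nY'-g|\,\mathrm d\mu_n\le D_n+\sum_A\mu_n(A)\operatorname{osc}_Ag.$$
The last sum tends to $0$, by (1.3), tightness and the continuity of $g$.

Let $S$ be a ball, met by $q_n$ cells. Use variances and the Cauchy–Schwarz inequality on these cells, and first moments on the others. This gives
$$\mathbb ED_n\le2B\sqrt{q_n/n}+4B\mu_n(S^c),$$
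so $\mathbb ED_n\to0$. Changing one observation changes $D_n$ by at most $4B/n$. By McDiarmid's inequality,
$$\mathbb P(D_n>\mathbb ED_n+\delta)\le e^{-n\delta^2/(8B^2)}. \tag{3.2}$$
Thus $D_n\to0$ a.s. The lemma follows because $|\Pi_nY'-g|\le2B$. □

▷ *Reduction to a small remainder.* Assume H1 and fix $\varepsilon>0$. Take $g$ as in H1(c), and take $L>0$ with $\mathbb E(Y^*-L)_+^p\le\varepsilon^p$. Set
$$Y'_k=g(X_k)+T_LY_k-\mathbb E[T_LY_k\mid X_k],\qquad R_k=Y_k-Y'_k,\qquad\xi_k=|R_k|^p.$$
Lemma 3.6 applies with $B=\sup|g|+2L$. The sequence $(\xi_k)$ is dominated by the integrable variable $\xi^*=(Y^*+B)^p$. Moreover,
$$R_k=(\Phi_k-g)(X_k)+(Y_k-T_LY_k)-\mathbb E[Y_k-T_LY_k\mid X_k],$$
so the inequalities of Minkowski and Jensen give
$$\bar\xi:=\limsup_n\frac1n\sum_{k\le n}\mathbb E\xi_k\le(3\varepsilon)^p.$$
By Lemma 3.6, any sequence of estimates $f_n$ satisfies, almost surely,
$$\mathcal E_n(f_n)^{1/p}\le\varepsilon+o(1)+\|f_n-\Pi_nY'\|_n. \tag{3.3}$$
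For $f_n=\widehat\Phi_n$, the last term is $\|\Pi_nR\|_n$. By Jensen's inequality in each cell,
$$\|\Pi_nR\|_n^p\le\frac1n\sum_{k\le n}\xi_k\frac{\Lambda_n(A_n(X_k))}{M_n(A_n(X_k))}. \tag{3.4}$$

▷ *A strong law for the maximal weights.* Put $Z_k=(k,X_k)$. Suppose that for each $m\in\{2,4,8,\dots\}$ we are given $\mathcal C$ and $G$ as in Theorem 2.1 for $Z_1,\dots,Z_m$, with $s$ independent of $m$. Let $W_k^{(m)}$ be the corresponding weights.

Summing over these values of $m$, we have $\sum_m(u\wedge m)^2/m\le4u$ for every $u\ge0$. By domination,
$$\sum_m\mathbb P\Big(\max_{k\le m}\xi_k>m\Big)\le\sum_m\frac1{m^2}\sum_{k\le m}\mathbb E(\xi_k\wedge m)^2\le4\,\mathbb E\xi^*<\infty.$$
Apply (2.1) to $\xi_k\wedge m$, with $t=\delta m$ and $\delta>0$ arbitrary. The Borel–Cantelli lemma gives
$$\limsup_m\frac1m\sum_{k\le m}\xi_k\big(1+W_k^{(m)}\big)\le c_s\bar\xi\qquad\text{a.s.} \tag{3.5}$$
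Taking the families empty, we obtain in particular, along all integers $n$,
$$\limsup_n\frac1n\sum_{k\le n}\xi_k\le2c_1\bar\xi\qquad\text{a.s.} \tag{3.6}$$

▷ *Sufficiency in Theorem 3.3.* Let $s=\sup_x\mathfrak e(x)$ and $m=2N$. Let $G$ be the whole space, and take
$$\mathcal C=\big\{\{1,\dots,n\}\times A:\ N\le n\le2N,\ A\in\mathcal P_n\big\}.$$
Consider an irredundant subfamily with common point $(k,x)$. Its members are sets $\{1,\dots,n_t\}\times A_{n_t}(x)$, with $n_1<\dots<n_\ell$. Let $(k_t,z_t)$ belong to the $t$-th member only. For $u>t$ we have $k_t\le n_u$, which forces $z_t\notin A_{n_u}(x)$. We have obtained a staircase, so $(\star_s)$ holds.

If $\{1,\dots,n\}\times A_n(X_k)$ is not sparse, the ratio in (3.4) is at most $4$. If it is sparse, the ratio is at most $W_k^{(m)}$, because its denominator is at least $1$. Hence (3.5) gives
$$\limsup_n\|\Pi_nR\|_n^p\le8c_s(3\varepsilon)^p\qquad\text{a.s.}$$
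Insert this in (3.3) and let $\varepsilon\to0$ along a sequence.

▷ *Sufficiency in Theorem 3.2.* Let $\mu$ be the common law of the $X_k$, and let $s=\sup_{x\notin H}\mathfrak s(x)$. Let $H_1$ be the set of atoms of $\mu$ in $H$, and $\rho$ the least of their masses, with $\rho=1$ if $H_1$ is empty.

Almost surely, no $X_k$ lies in $H\setminus H_1$. By the law of large numbers, almost surely, for all large $n$ every cell meeting $H_1$ satisfies $\Lambda_n(A)/M_n(A)\le2/\rho$.

For the remaining cells take $m=2N$, $G=\{1,\dots,N\}\times\mathbb R^d$ and
$$\mathcal C=\big\{\{1,\dots,2N\}\times(A\setminus H):\ N\le n\le2N,\ A\in\mathcal P_n,\ A\cap H_1=\emptyset\big\}.$$
An irredundant subfamily with a common point yields a star with centre outside $H$. So $(\star_s)$ holds.

Let $C$ be the set associated with $A\in\mathcal P_n$. Since the $X_k$ are identically distributed,
$$\Lambda(C)=2N\mu(A)\ge\Lambda_n(A),\qquad \Lambda(C\cap G)=\Lambda(C)/2.$$
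The number of sample points in $C\cap G$ is $M_N(A)\le M_n(A)$. As before, the ratio in (3.4) is at most $4$ if $C$ is not sparse, and at most $W_k^{(m)}$ if it is. Consequently
$$\limsup_n\|\Pi_nR\|_n^p\le2\max(4,2/\rho)\,c_s(3\varepsilon)^p\qquad\text{a.s.}$$
The constant does not depend on $\varepsilon$, and (3.3) concludes the argument.

▷ *Proof of Theorem 3.5(a).* Let $b_n>0$ be deterministic. Consider the contribution of a cell $A$ to $n\int\min(|\Pi_nR|^p,b_n)\,\mathrm d\mu_n$. If $M_n(A)\ge\Lambda_n(A)/4$, it is at most $4\sum_{k\le n}\xi_k\mathbf 1_A(X_k)$. In every case, it is at most $\Lambda_n(A)\max_{k\le n:X_k\in A}(\xi_k\wedge b_n)$.

Apply Theorem 2.2 with $t=2\log n$. By the Borel–Cantelli lemma and (3.6), almost surely
$$\int\min(|\Pi_nR|^p,b_n)\,\mathrm d\mu_n\le(8c_1+3)(3\varepsilon)^p+o(1)+\frac{8b_n\log n}n. \tag{3.7}$$

For statement 1, the moment condition gives $\sum_i2^i\,\mathbb P(\xi^*>\delta2^i/i)<\infty$ for every $\delta>0$. Hence $\max_{k\le n}\xi_k=o(n/\log n)$ a.s. With $b_n=\delta n/\log n$, the minimum in (3.7) eventually equals $|\Pi_nR|^p$. Let $\delta\to0$, use (3.3), and let $\varepsilon\to0$.

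For statement 2, as soon as $B_n\ge B$ we have
$$|T_{B_n}\widehat\Phi_n-\Pi_nY'|\le\min(|\Pi_nR|,2B_n).$$
Use (3.7) with $b_n=(2B_n)^p$, and then (3.3).

For statement 3, $\mathbb E\xi^*<\infty$ gives in the same way $\max_{k\le n}\xi_k=o(n)$ a.s. Taking $b_n=\delta n$ in (3.7) shows that $\|\Pi_nR\|_n^p=o(\log n)$, and (3.3) applies. □

**Remark 3.7** (Data-driven partitions of the line). Let $d=1$, and let the sample be i.i.d. with $\mathbb E|Y_1|^p<\infty$. Suppose that at time $n$ there is a deterministic list of $e^{o(n)}$ partitions into intervals, satisfying (1.3) uniformly. Then the largest error over the list tends to $0$ a.s.

Indeed, (3.2) withstands a union bound over the list. All the cells of all the candidates together have property $(\star_2)$, so (3.5) controls them simultaneously. Any rule for choosing from the list, cross-validation for instance, is therefore strongly universally consistent.

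### 3.4 Proof of necessity in Theorem 3.2

The following construction will also serve for Theorem 3.5(b).

Suppose we are given integers $1=N_0<N_1<\cdots$ and a nonempty Borel set $Q_*$. At each stage $j\ge1$, suppose we are given $\ell_j\ge2$ cells $C_{j,t}\in\mathcal P_{n_{j,t}}$, with $N_j\le n_{j,t}\le2N_j$, and nonempty Borel sets
$$Q_{j,0}\subset\bigcap_tC_{j,t},\qquad Q_{j,t}\subset C_{j,t}\setminus\bigcup_{u\ne t}C_{j,u}\quad(1\le t\le\ell_j).$$
Put $K_j=\frac14\log\ell_j$, and choose $0<\kappa_j\le K_j$ with $\kappa_j\to\infty$. Assume that:

- **(C1)** the cells of stage $j$ are disjoint from $Q_*$ and from all $Q_{i,t}$ with $i<j$;
- **(C2)** $N_{j-1}(\ell_j+1)K_j/N_j\le2^{-j-1}$.

The sets $Q$ are then pairwise disjoint. Let $\mu$ be any probability measure with
$$\mu(Q_{j,0})=\kappa_j/N_j,\qquad \mu(Q_{j,t})=K_j/N_j\quad(t\ge1),$$
and with its remaining mass on $Q_*$. Given numbers $y_j>0$, let $\Phi=\sum_jy_j\mathbf 1_{Q_{j,0}}$. Take the $X_k$ i.i.d. with law $\mu$, and $Y_k=\Phi(X_k)$. Then
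$$\mathbb E|Y_1|^p=\sum_j\frac{\kappa_jy_j^p}{N_j}. \tag{3.8}$$

**Lemma 3.8.** *Almost surely, for infinitely many $j$ there is an index $t\ge1$ such that, at time $n=n_{j,t}$, the cell $C_{j,t}$ contains at least $\kappa_j/2$ design points, all lying in $Q_{j,0}$. At such a time, $\widehat\Phi_n=y_j$ and $\Phi=0$ on $Q_{j,t}$, so that*
$$\mathcal E_n(\widehat\Phi_n)\ge K_jy_j^p/N_j. \tag{3.9}$$

*Proof.* We bound the probabilities of three events.

By (C2), the probability that a set $Q_{i,t}$ with $i>j$ is visited by time $2N_j$ is at most $\sum_{i>j}2^{-i}=2^{-j}$.

By Chebyshev's inequality, the probability that $M_{N_j}(Q_{j,0})<\kappa_j/2$ is at most $4/\kappa_j$.

Let $V$ count the sets $Q_{j,t}$, $t\ge1$, that are unvisited at time $2N_j$. With $u=K_j/N_j\le1/2$,
$$\mathbb EV=\ell_j(1-u)^{2N_j}\ge\ell_je^{-3K_j}=e^{K_j}.$$
The indicators making up $V$ are negatively correlated, since $1-2u\le(1-u)^2$. Therefore $\mathbb P(V=0)\le1/\mathbb EV\le e^{-K_j}$.

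Outside these three events, (C1) shows that the index of an unvisited set has the stated property. The probability of success at stage $j$ thus tends to $1$, so almost surely infinitely many stages succeed. □

Assume now that condition (ii) of Theorem 3.2 fails. There is then a sequence of stars with distinct centres $x_i$ and with sizes tending to infinity. Their times also tend to infinity, because a star in $[N,2N]$ has size at most $N+1$.

Pass to a subsequence along which $x_i\to x_\infty\in\mathbb R^d\cup\{\infty\}$ and $x_i\ne x_\infty$. If a tip equals $x_\infty$, delete it together with its cell. By (1.3), $\operatorname{diam}A_n(z)\to0$ for every $z$. Also, $z\in A_n(x_i)$ is equivalent to $x_i\in A_n(z)$. Hence
$$\text{each }z\ne x_\infty\text{ lies outside all cells of the }i\text{-th configuration, for all large }i. \tag{3.10}$$

Let $Q_*$ be a point other than $x_\infty$, and fix $\ell_j$ with $K_j\ge16^j$. At stage $j$, take a star far enough along the sequence and keep $\ell_j$ of its cells. Let the sets $Q_{j,t}$ be the singletons formed by its centre and the retained tips. Only finitely many points were used at earlier stages, and none equals $x_\infty$. So (3.10) gives (C1), and (C2) holds because $N_j$ can be taken arbitrarily large.

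Set $\kappa_j=K_j^{1/4}$ and $y_j^p=N_jK_j^{-1/2}$. The sum (3.8) is at most $\sum_j2^{-j}$, while the right side of (3.9) equals $K_j^{1/2}\to\infty$. □

### 3.5 Proof of necessity in Theorem 3.3

When the laws may vary, a tip need not carry any mass until the preceding cell has been used. This is why staircases suffice.

Assume that $\sup_x\mathfrak e(x)=\infty$. Take staircases whose sizes tend to infinity and whose centres converge to some $x_\infty\in\mathbb R^d\cup\{\infty\}$. Fix $w\ne x_\infty$. As in (3.10), we may assume that none of their cells contains $w$.

▷ *Choice of the stages.* Put $N_0=1$. Given $N_{j-1}$, set
$$D_j=2N_{j-1},\qquad K_j=j2^{j+1}(1+D_j)^p,\qquad\ell_j=\lceil je^{2K_j}\rceil.$$
Choose a sufficiently long staircase, with centre $x_j$ and times in $[N_j,2N_j]$, where $N_j\ge\max(2D_j,j2^j)$. Any subsequence of a staircase is a staircase. We may therefore retain times $n_0<n_1<\dots<n_{\ell_j}$, with their tips $z_t$, such that $n_t-n_{t-1}\ge(j+1)K_j$. Put $y_j^p=2^{-j}N_j$.

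▷ *The laws.* Each pair $(X_k,Y_k)$ equals $(w,0)$, apart from the following exceptions at stage $j$.

- For $N_j/2<k\le N_j$, it equals $(x_j,y_j)$ with probability $j/N_j$.
- For $k$ in the window $(n_{t-1},n_t]$, it equals $(z_t,0)$ with probability $K_j/(n_t-n_{t-1})$.

The laws converge in total variation to $\delta_{(w,0)}$, which gives H1(a). Condition H1(b) holds with the variable $Y^*$ that equals $y_j$ with probability $j/N_j$ and is $0$ otherwise, since $\mathbb E(Y^*)^p=\sum_jj2^{-j}$. Finally, $\mathbb E|Y_k|^p\to0$, so H1(c) holds with $g=0$.

▷ *The error.* The pair $(x_j,y_j)$ is observed during $(N_j/2,N_j]$ with probability at least $1-e^{-j/2}$. Independently, each window misses its tip with probability at least $e^{-2K_j}$. So some window does so with probability at least $1-e^{-j}$.

Suppose that both events occur, and let $t$ be the index of such a window. The cell $A_{n_t}(x_j)$ contains neither $w$ nor the tips $z_u$ with $u<t$. At time $n_t$ it therefore holds only copies of $(x_j,y_j)$, at least one of them, and at most $D_j$ observations from earlier stages. All responses are nonnegative, so $\widehat\Phi_{n_t}(z_t)\ge y_j/(1+D_j)$.

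For $k$ in the window we have $\Phi_k=0$, and the masses of $z_t$ over the window add up to $K_j$. Hence
$$\mathcal E_{n_t}(\widehat\Phi_{n_t})\ge\frac{K_j}{2N_j}\,\frac{y_j^p}{(1+D_j)^p}=j.$$
By the Borel–Cantelli lemma, this happens for all large $j$, almost surely. □

### 3.6 Proof of Corollary 3.4 and Theorem 3.5(b)

▷ *Corollary 3.4(a).* Among three intervals with a common point, one is contained in the union of the other two. Thus $\mathfrak s\le2$. For nested partitions, the cells containing a given point form a chain, so $\mathfrak s=1$.

▷ *Corollary 3.4(b).* The cells of a staircase are distinct. So (3.1) bounds $\mathfrak e$, and hence $\mathfrak s$.

Suppose that (3.1) fails. Distinct sides in $[N,2N]$ give strictly decreasing cubes $[0,h_n)^d$. These form a staircase with centre $0$, so $\mathfrak e(0)=\infty$.

Now let $d\ge2$. Since $h_N/h_{2N}$ is bounded, the pigeonhole principle gives, for every $\ell$, sides $\eta_1<\dots<\eta_\ell<2\eta_1$ used within one interval $[N,2N]$. The cells
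$$C_t=[\eta_t,2\eta_t)\times[0,\eta_t)^{d-1} \tag{3.11}$$
all contain $(\eta_\ell,0,\dots,0)$. Put $\eta_0=0$. The point $(\eta_t,\eta_{t-1},0,\dots,0)$ lies in $C_u$ exactly when $u\le t$ and $u\ge t$, so the cells form a star.

As $\ell\to\infty$, these centres are nonzero and tend to $0$. Therefore $\mathfrak s$ is unbounded outside every finite set. Theorems 3.2 and 3.3 give the corollary. □

▷ *The design in Theorem 3.5(b).* Fix $\beta>0$ with $d(\gamma+\beta)<1$. For a large $N=N_j$, put $\ell=\ell_j=\lfloor N^\beta\rfloor$, so that $K_j\sim\frac\beta4\log N_j$.

Let $\eta_0<\dots<\eta_{\ell+1}$ be the sides used at the times $N+i\lfloor N/(\ell+1)\rfloor$, $0\le i\le\ell+1$. They satisfy $\eta_{\ell+1}<2\eta_0$, and their gaps are at least $cN^{-\gamma-\beta}$ for a constant $c>0$. Take the cells (3.11) for $1\le t\le\ell$, and the boxes
$$Q_{j,0}=(\eta_\ell,\eta_{\ell+1})\times(0,\eta_0)^{d-1},\qquad Q_{j,t}=(\eta_t,\eta_{t+1})\times(\eta_{t-1},\eta_t)^{d-1},\qquad Q_*=(\tfrac12,1)^d.$$
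These satisfy the inclusions required in Section 3.4.

The cells of stage $j$ lie in $[0,2h_{N_j})^d$, while the earlier boxes have first coordinate greater than $h_{2N_{j-1}}$. Thus (C1) and (C2) hold whenever $N_j$ is large enough, given the earlier stages.

Spread the mass of each box by a product of tent functions. At stage $j$ their heights are $O(N_j^{d(\gamma+\beta)-1}\log N_j)$, which tends to $0$. The boxes accumulate only at the origin, so the resulting density is continuous.

▷ *The responses in Theorem 3.5(b).* In each case we choose $N_j$ large enough, after the earlier stages are fixed, and apply Lemma 3.8. The requirement $\kappa_j\le K_j$ then holds as well.

For statement 1, take $\kappa_j=j$ and $y_j^p=jN_j/K_j$. The bound (3.9) equals $j$. The contribution of stage $j$ to $\mathbb E[|Y_1|^p+\psi(|Y_1|)\mathbf 1_{\{Y_1\ne0\}}]$ is
$$\frac{j^2}{K_j}+j^2\,\frac{\log y_j}{K_j}\,\frac{\psi(y_j)}{y_j^p\log y_j}.$$
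For fixed $j$, this tends to $0$ as $N_j\to\infty$. It can therefore be made at most $2^{-j}$.

For statement 2, use the same $\kappa_j$ and $y_j$. Choose $N_j$ among the infinitely many $N$ with $B_N^p\ge c'N/\log N$, where $c'>0$ is fixed. At the times given by Lemma 3.8, the error of the truncated estimate is at least $\min(j,c'K_j/\log N_j)$, which is bounded away from $0$.

For statement 3, take $\kappa_j=j$ and $y_j^p=2^{-j}N_j$. Then (3.8) is finite. The bound (3.9) equals $2^{-j}K_j$, which exceeds $j\max_{N_j\le n\le2N_j}a_n$ when $N_j$ is large.

For statement 4, take $\kappa_j=j+2\max_{N_j\le n\le2N_j}k_n$ and $y_j^p=jN_j/K_j$. The cell given by Lemma 3.8 passes the threshold, so the error is at least $j$. The $j$-th term of (3.8) is $j\kappa_j/K_j$, which is at most $2^{-j}$ when $N_j$ is large. □
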